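\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Per}{\operatorname{Per}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Or}{\Omega_{\mathrm r}}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\theoremstyle{definition}
\newtheorem{exam}{Example}

\begin{document}

\title{Shapes From Pixels by Maximizing\\ the Cheeger Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A shape can be estimated from its pixels by minimizing the total variation
over the non-negative images that reproduce them. The main theorem of Fatemi,
Amini, Baboulaz and Vetterli asserts that this relaxation is exact when the
pixels are \emph{reducible}. Their proof combines the sampling kernels into one
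by means of a topological lemma. We replace that lemma with a few lines: take
the combination with the largest Cheeger constant, and perturb it towards each
kernel in turn. The original proof also uses two unstated hypotheses, one of
continuity and one on the intensity level. We give examples showing that neither
can be omitted, so the theorem is false as printed. We prove all of its
conclusions under these hypotheses, with continuity needed at only one point.
For bounded kernels, we also show that reducibility alone reduces the relaxation
to a Cheeger problem with a single constraint.
\end{abstract}

\section{Introduction}\label{sec:intro}
A camera records finitely many weighted averages of a scene. When the scene is
a shape on a uniform background, a natural reconstruction is the shape of least
perimeter that has the recorded averages. This problem is not convex. It becomes
convex if we admit all non-negative images and measure them by their total
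variation, but the minimizers may then contain shades of gray. The question is
when the relaxation still returns a shape.

With one pixel, the relaxation is a generalized Cheeger problem, which always
has a solution with two intensity levels. With many pixels, one can look for a
combination of the sampling kernels whose Cheeger solution reproduces every
pixel. In this paper, we show that the right combination is simply the one for
which the Cheeger problem is most expensive.

\subsection{Related Works}
The one-pixel theory is developed in \cite{IL,CC,BCC}. Fatemi \emph{et al.}
\cite{FABV} introduced the reducibility condition for many pixels, together with
the idea of combining the kernels. They find the weights through a lemma on
continuous maps of a simplex \cite[Lemma~1]{FABV}. Its proof is an induction on
the dimension, in which the continuity of a first-crossing function is asserted
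without proof. We know of no later proof or correction of their theorem.

That lemma is a variant of the excess-demand theorem of mathematical economics
\cite{Gale}, and can be deduced from it quickly. However, this only moves the
difficulty, since the excess-demand theorem is equivalent to Brouwer's fixed
point theorem \cite{Uzawa}. Economists have shown that fixed points can be
avoided when the demand has additional structure; see, \emph{e.g.}, \cite{Quah}.
The same happens here.

The devices we use are classical. Maximizing over the weights is a form of
Lagrange duality, a standard tool for total variation problems
\cite[Sec.~2.4]{DDP}. Passing to the limit along a segment is Minty's trick
\cite{Minty}. The final deduction, from a consistent Cheeger solution to the
statement about shapes, follows \cite{FABV}.

\subsection{Contributions}
Our main contribution is a proof of \cite[Theorem~2]{FABV} that needs neither
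induction nor a fixed point. Its only existence principle is that a lower
semicontinuous function attains its minimum on a compact set.

The statement has to be corrected first. The proof in \cite{FABV} uses two
hypotheses that do not appear in the theorem:
\begin{enumerate}
\item It applies a lemma about continuous maps to the pixels of the maximal
Cheeger solution, viewed as a function of the weights. This function need not
be continuous.
\item It treats the resulting image $\alpha\chi_S$ as admissible for the shape
problem. This requires either that $\alpha=1$, or that shapes be allowed an
arbitrary intensity.
\end{enumerate}
Example~\ref{ex:two} refutes the printed theorem under both meanings of
``shape'', so we do not prove it verbatim. Theorem~\ref{thm:main} gives all of
its conclusions, under both meanings, from the hypotheses that the original
proof uses. It needs continuity at one point instead of the whole simplex.
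Theorem~\ref{thm:reduction} shows what remains true when both hypotheses are
dropped.

\subsection{Organization of the paper}
Section~\ref{sec:problem} sets up the recovery problems, and
Section~\ref{sec:cheeger} recalls Cheeger sets. Section~\ref{sec:recovery}
contains the theorems, their proofs and the counterexamples.
Section~\ref{sec:conclusion} concludes.

\section{Problem Definition}\label{sec:problem}
An \emph{image} is a non-negative function $I\in BV(\R^2)$ that vanishes outside
$\Omega=[0,1]^2$. We write $\TV(I)=|DI|(\R^2)$, $\Per(E)=\TV(\chi_E)$ and
$\ip{I}{f}=\iint If$. Sets and functions are identified when they agree almost
everywhere.

The sampling kernels $f_1,\dots,f_{m^2}$ are non-negative and have unit
integral. The pixels $d_1,\dots,d_{m^2}$ are the samples of some image, and we
exclude the trivial case in which they all vanish. An image $I$ is
\emph{consistent} if $\ip{I}{f_k}=d_k$ for every $k$. The shape problem and its
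relaxation are
\begin{align}
&\inf\{\Per(E):\ \chi_E\text{ is consistent}\},\tag{$P_0$}\label{P0}\\
&\inf\{\TV(I):\ I\text{ is consistent}\}.\tag{$P_1$}\label{P1}
\end{align}
Although \eqref{P0} is posed for binary images, the discussion in \cite{FABV}
also allows shapes to be rescaled. To cover this reading, we include the
\emph{bilevel} problem
\begin{equation}
\inf\{\TV(\alpha\chi_E):\ \alpha>0,\ \alpha\chi_E\text{ is consistent}\}.
\tag{$P_0'$}\label{P0b}
\end{equation}

Number the pixels so that the non-zero ones are $d_1,\dots,d_\rho$. The
\emph{reduced domain} is
\[
\Or=\Omega\setminus\bigcup_{k>\rho}\{f_k>0\}.
\]
Let $X$ be the convex cone of images that vanish outside $\Or$, and put
$g_k=f_k/d_k$ for $k\le\rho$. Then $I$ is consistent if and only if $I\in X$ and
$\ip{I}{g_k}=1$ for all $k\le\rho$.

\section{Cheeger Sets}\label{sec:cheeger}
Let $\Delta=\{\lambda\in\R^\rho:\lambda_k\ge0,\ \sum_k\lambda_k=1\}$, with
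vertices $e_1,\dots,e_\rho$. For $\lambda\in\Delta$, define the \emph{reduced
kernel} $f^\lambda=\sum_k\lambda_kg_k$ and its \emph{Cheeger
constant}\footnote{The reduced kernel in \cite{FABV} is
$\sum_k\lambda'_kf_k/\sum_k\lambda'_kd_k$. This is our $f^\lambda$ with
$\lambda_k=\lambda'_kd_k/\sum_j\lambda'_jd_j$. The substitution is a
homeomorphism of $\Delta$ that preserves zero coordinates, so it affects neither
reducibility nor continuity.}
\begin{equation}
h(\lambda)=\inf\{\TV(I):\ I\in X,\ \ip{I}{f^\lambda}=1\}.
\tag{$C_\lambda$}\label{C}
\end{equation}
Every consistent image is feasible for \eqref{C}. By homogeneity, every bounded
$I\in X$ satisfies
\begin{equation}\label{eq:hom}
h(\lambda)\,\ip{I}{f^\lambda}\le\TV(I).
\end{equation}

A \emph{Cheeger set} of $f^\lambda$ is a set $E\subset\Or$ of positive measure
that minimizes $\Per(E)/\iint_Ef^\lambda$. In particular, if $\alpha\chi_E$
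solves \eqref{C}, then $E$ is a Cheeger set. The \emph{maximal Cheeger set}
$S_\lambda$ is the one that contains all the others, and the corresponding
solution of \eqref{C} is
\[
I^\lambda=\alpha_\lambda\chi_{S_\lambda},\qquad
\alpha_\lambda=1\big/\ip{\chi_{S_\lambda}}{f^\lambda}.
\]
Note that $h(\lambda)=\TV(I^\lambda)>0$.

The existence of $I^\lambda$ is presupposed by the definition of reducibility,
and it is all that Theorem~\ref{thm:main} needs from Cheeger theory. It is
supplied by the following known result \cite{CC,BCC}. Since our kernels may
vanish and $\Or$ may be irregular, we include a proof in the appendix.

\begin{lem}\label{lem:cheeger}
Suppose that the kernels are bounded. For each $\lambda\in\Delta$, the maximal
Cheeger set exists and $I^\lambda$ solves \eqref{C}. If $I$ is any solution of
\eqref{C}, then for almost every $s>0$ the set $\{I>s\}$ is null or is a Cheeger
set.
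\end{lem}

\section{Consistent Shape Recovery}\label{sec:recovery}
We record the normalized pixels of $I^\lambda$ in the vector
\[
v(\lambda)=\big(\ip{I^\lambda}{g_1},\dots,\ip{I^\lambda}{g_\rho}\big).
\]
Thus, $I^\lambda$ is consistent exactly when $v(\lambda)=\one=(1,\dots,1)$. Our
aim is to find such a $\lambda$.

\subsection{Theoretical Results}
The next two definitions are those of \cite{FABV}.

\begin{defi}
A solution of \eqref{P0}, or of \eqref{P0b}, is a \emph{maximal consistent shape
with minimum perimeter} (MCSMP) if its support contains the support of every
solution of the same problem.
\end{defi}

\begin{defi}
The pixels are \emph{reducible} if $\{1,\dots,\rho\}$ has a partition $K_1,K_2$
such that, for every $\lambda\in\Delta$,
\begin{enumerate}
\item[(i)] $v_k(\lambda)<1$ whenever $k\in K_1$ and $\lambda_k=0$;
\item[(ii)] $v_k(\lambda)\le1$ whenever $k\in K_2$.
\end{enumerate}
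\end{defi}

We use only the following consequence of reducibility:
\begin{equation}\label{eq:red}
\lambda_k=0\quad\Longrightarrow\quad v_k(\lambda)\le1.
\end{equation}

\begin{theo}\label{thm:main}
The function $h$ attains its maximum on $\Delta$. Let $\mu$ be a maximizer.
Suppose that the pixels are reducible and that $v$ is continuous at $\mu$.
\begin{enumerate}
\item[(a)] Every solution of \eqref{P0b} solves \eqref{P1}. Moreover, $I^\mu$
solves \eqref{P1} and is the unique MCSMP of \eqref{P0b}.
\item[(b)] If $\alpha_\mu=1$, the same holds with \eqref{P0} in place of
\eqref{P0b}.
\end{enumerate}
\end{theo}

\begin{proof}
The constraint in \eqref{C}, and \eqref{eq:hom} applied to $I^\nu$, give
\begin{equation}\label{eq:key}
\lambda\cdot v(\lambda)=1,\qquad
\lambda\cdot v(\nu)\le\frac{h(\nu)}{h(\lambda)}
\end{equation}
for all $\lambda,\nu\in\Delta$. Hence
$1/h(\lambda)=\max_\nu\lambda\cdot v(\nu)/h(\nu)$. As a supremum of linear
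functions, $1/h$ is lower semicontinuous, so it attains its minimum on $\Delta$.

Fix $k$ and let $\lambda=(1-t)\mu+te_k$ with $0<t\le1$. By \eqref{eq:key} and
the choice of $\mu$, we have $\mu\cdot v(\lambda)\le h(\lambda)/h(\mu)\le1$.
Therefore
\[
1=(1-t)\,\mu\cdot v(\lambda)+t\,v_k(\lambda)\le1-t+t\,v_k(\lambda),
\]
that is, $v_k(\lambda)\ge1$. Letting $t\to0$, we obtain
\begin{equation}\label{eq:ge}
v_k(\mu)\ge1\quad\text{for all }k.
\end{equation}
Equality holds where $\mu_k>0$ because $\mu\cdot v(\mu)=1$, and where $\mu_k=0$
because of \eqref{eq:red}. So $I^\mu$ is consistent.

Every consistent image is feasible for $(C_\mu)$, and thus has total variation
at least $h(\mu)=\TV(I^\mu)$. Hence $I^\mu$ solves both \eqref{P1} and
\eqref{P0b}. Any solution $\alpha\chi_E$ of \eqref{P0b} then has total variation
$h(\mu)$, so it solves \eqref{P1} and $(C_\mu)$. It follows that $E$ is a
Cheeger set and $E\subset S_\mu$. Thus, $I^\mu$ is an MCSMP. Any MCSMP has the
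same support, and consistency fixes its level, which proves uniqueness. If
$\alpha_\mu=1$, then $I^\mu$ is feasible for \eqref{P0}, and this paragraph
applies to \eqref{P0} as well.
\end{proof}

Nothing is lost by looking only at maximizers. If $I^\nu$ is consistent for some
$\nu$, then \eqref{eq:key} gives $h(\lambda)\le h(\nu)$ for all $\lambda$. So
any weights produced by the argument of \cite{FABV} maximize $h$, and
Theorem~\ref{thm:main} covers every case in which that argument
applies.\footnote{We count the part of the perimeter that lies on
$\partial\Omega$, as in \cite{CC}. If it is not counted, the proof is unchanged
as long as $h>0$, which holds unless $\Or=\Omega$. In that case every
$I^\lambda$ is constant on $\Omega$. Taking $\mu=e_j$, with $j$ minimizing
$\iint_\Omega g_j$, then gives \eqref{eq:ge} directly, and the proof continues
from there.}

The other principal claim of \cite{FABV} is that the many constraints of
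\eqref{P1} can be replaced by one. This claim needs neither of the two extra
hypotheses.

\begin{theo}\label{thm:reduction}
Suppose that the kernels are bounded and the pixels are reducible, and let $\mu$
maximize $h$. Then \eqref{P1} has a solution, and its solutions are exactly the
consistent solutions of $(C_\mu)$.
\end{theo}

\begin{proof}
It suffices to find a consistent image with $\TV(I)\le h(\mu)$. The set
$\{I\in X:\TV(I)\le h(\mu)\}$ is convex, and it is compact in $L^1$ by the $BV$
compactness theorem \cite{AFP}. Its image $Y\subset\R^\rho$ under
$I\mapsto(\ip{I}{g_k})_k$ is therefore convex and compact. It contains $0$ and
every $v(\lambda)$.

If $\one\notin Y$, there is a vector $w$ such that $w\cdot(y-\one)<0$ for all
$y\in Y$. Taking $y=0$ shows that $w$ has a positive entry. Let
$\lambda\in\Delta$ be proportional to the positive part of $w$. In the sum
\[
w\cdot(v(\lambda)-\one)=\sum_kw_k\,(v_k(\lambda)-1),
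\]
the terms with $w_k>0$ add up to zero, since $\lambda\cdot v(\lambda)=1$. Every
other term is non-negative by \eqref{eq:red}. This contradicts
$v(\lambda)\in Y$. Hence $\one\in Y$, as required.
\end{proof}

\begin{cor}
In the setting of Theorem~\ref{thm:reduction}, suppose that $f^\mu$ has only one
Cheeger set. Then $I^\mu$ is the only solution of \eqref{P1}, and conclusions
(a) and (b) of Theorem~\ref{thm:main} hold without assuming continuity.
\end{cor}

\begin{proof}
By Lemma~\ref{lem:cheeger}, almost every non-null level set of a solution of
$(C_\mu)$ equals $S_\mu$. So $I^\mu$ is the only solution of $(C_\mu)$, and by
Theorem~\ref{thm:reduction} it is consistent and is the only solution of
\eqref{P1}. The last paragraph of the proof of Theorem~\ref{thm:main} now
applies.
\end{proof}

\subsection{The Continuity and Level Requirements}
We now show that neither hypothesis can be removed from Theorem~\ref{thm:main}.
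Divide $\Omega$ into $5\times5$ squares $Q_k$ of side $T=1/5$, and use the box
kernels $f_k=\chi_{Q_k}/T^2$. Let $Q_1$ and $Q_2$ be the second and fourth
squares of the middle row, and let all other pixels be zero. These two squares
are at positive distance from each other and from $\partial\Omega$. In
particular, the total variation of any $I\in X$ is the sum of the total
variations of $I\chi_{Q_1}$ and $I\chi_{Q_2}$.

In both examples, $d_2=1/4$. Suppose that $\alpha\chi_E$ is consistent. Then
$|E\cap Q_2|=T^2/(4\alpha)$, and the isoperimetric inequality
$\Per(F)\ge2\sqrt{\pi|F|}$ gives
\[
\TV(\alpha\chi_{E\cap Q_2})\ge T\sqrt{\pi\alpha}.
\]
The gray square $\frac14\chi_{Q_2}$ produces the same pixel and has total
variation $T$. Substituting it for $\alpha\chi_{E\cap Q_2}$ shows that
\begin{equation}\label{eq:gray}
\alpha\chi_E\text{ does not solve \eqref{P1} if }\alpha>1/\pi.
\end{equation}

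\begin{exam}[Continuity]\label{ex:two}
Let $d_1=1/2$ and $d_2=1/4$. These are the samples of two discs centered in
$Q_1$ and $Q_2$, which solve \eqref{P0} by the isoperimetric inequality.

The pixels are reducible with $K_1=\{1,2\}$. Indeed, if $\lambda_k=0$, then
$f^\lambda$ vanishes on $Q_k$. Deleting a non-zero part of $I^\lambda$ in $Q_k$
would preserve the constraint and lower the total variation. Hence
$v_k(\lambda)=0<1$.

On the other hand, a consistent image $\alpha\chi_E$ must have
$\alpha\ge d_1=1/2>1/\pi$. By \eqref{eq:gray}, problem \eqref{P1} has no bilevel
solution at all. So the two discs do not solve \eqref{P1}, and the solutions of
\eqref{P1} include no MCSMP in either sense. This refutes
\cite[Theorem~2]{FABV} as printed. The cause is that $I^\lambda$ jumps from one
square to the other as $\lambda$ crosses $\mu=(2/3,1/3)$.
\end{exam}

\begin{exam}[Level]
Let $d_1=0$ and $d_2=1/4$. There is only one non-zero pixel, so $\Delta$ is a
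point. Reducibility and continuity hold trivially, and
Theorem~\ref{thm:main}(a) applies. However, \eqref{P0} is solved by a disc, and
by \eqref{eq:gray} no binary image solves \eqref{P1}. Thus, the hypothesis
$\alpha_\mu=1$ cannot be dropped from part (b).
\end{exam}

\section{Conclusion}\label{sec:conclusion}
The weights that turn the many-pixel relaxation into a Cheeger problem are those
that maximize the Cheeger constant. For bounded kernels, reducibility alone
guarantees this reduction, but it does not guarantee that a shape is recovered.
If the pixels of the maximal Cheeger solution are also continuous at the optimal
weights, a perturbation along each segment to a vertex shows that this solution
is consistent. It is then the maximal optimal bilevel image, and it solves the
binary problem when its level is one.

\appendix[Proof of Lemma~\ref{lem:cheeger}]
We use three standard facts \cite{AFP}. The total variation is lower
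semicontinuous in $L^1$. The sets $\{I\in X:\TV(I)\le c\}$ are compact in $L^1$.
Finally, the coarea formula $\TV(I)=\int_0^\infty\Per(\{I>s\})\,\mathrm ds$
holds for every image.

Problem \eqref{C} is feasible and $f^\lambda$ is bounded. By the first two
facts, its solution set $M$ is non-empty and compact in $L^1$; it is also
convex. For $E\subset\Or$, put
\[
G(E)=\Per(E)-h(\lambda)\iint_Ef^\lambda,
\]
which is non-negative by \eqref{eq:hom}. For $I\in M$, the coarea formula gives
\[
\int_0^\infty G(\{I>s\})\,\mathrm ds=\TV(I)-h(\lambda)=0.
\]
So $G(\{I>s\})=0$ for almost every $s$. Since $I\ne0$, some of these level sets
have positive measure. Consequently, the Cheeger sets are exactly the sets of
positive measure on which $G$ vanishes, and their normalized characteristic
functions belong to $M$. This proves the assertion about level sets.

Choose a sequence $(I_j)_{j\ge1}$ dense in $M$, and let
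$U=\sum_j2^{-j}I_j\in M$ and $S=\{U>0\}$. Every element of $M$ vanishes outside
$S$, so $S$ contains every Cheeger set. Take $s_n\downarrow0$ with
$G(\{U>s_n\})=0$. Lower semicontinuity and monotone convergence give $G(S)\le0$.
Hence $S$ is itself a Cheeger set, and it is the maximal one.
\hfill$\blacksquare$

\begin{thebibliography}{10}

\bibitem{IL}
I.~R. Ionescu and T.~Lachand-Robert, ``Generalized Cheeger sets related to
landslides,'' \emph{Calc. Var. Partial Differential Equations}, vol.~23,
pp.~227--249, 2005.

\bibitem{CC}
G.~Carlier and M.~Comte, ``On a weighted total variation minimization problem,''
\emph{J. Funct. Anal.}, vol.~250, pp.~214--226, 2007.

\bibitem{BCC}
G.~Buttazzo, G.~Carlier, and M.~Comte, ``On the selection of maximal Cheeger
sets,'' \emph{Differential Integral Equations}, vol.~20, pp.~991--1004, 2007.

\bibitem{FABV}
M.~Fatemi, A.~Amini, L.~Baboulaz, and M.~Vetterli, ``Shapes from pixels,''
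\emph{IEEE Trans. Image Process.}, vol.~25, no.~3, pp.~1193--1206, 2016.
Statements are cited from arXiv:1508.05789.

\bibitem{Gale}
D.~Gale, ``The law of supply and demand,'' \emph{Math. Scand.}, vol.~3,
pp.~155--169, 1955.

\bibitem{Uzawa}
H.~Uzawa, ``Walras' existence theorem and Brouwer's fixed-point theorem,''
\emph{Econ. Stud. Quart.}, vol.~13, no.~1, pp.~59--62, 1962.

\bibitem{Quah}
J.~K.-H. Quah, ``The existence of equilibrium when excess demand obeys the weak
axiom,'' \emph{J. Math. Econom.}, vol.~44, pp.~337--343, 2008.

\bibitem{DDP}
Y.~De~Castro, V.~Duval, and R.~Petit, ``Exact recovery of the support of
piecewise constant images via total variation regularization,''
arXiv:2307.03709, 2023.

\bibitem{Minty}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke
Math. J.}, vol.~29, pp.~341--346, 1962.

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and
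Free Discontinuity Problems}. Oxford University Press, 2000, ch.~3.

\end{thebibliography}

\end{document}
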